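# Acquisition and Stability of Finite Automata in Recursive Self-Organizing Maps with Narrow Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-organizing maps with feedback can simulate automata when their weights are set by hand. It has remained unclear whether their Hebbian learning rule can produce such structures, or even preserve them. We show that it can do both in the unmodified Recursive SOM (RecSOM), for every strongly connected finite automaton, provided that the map is large and the neighborhood is narrow. For a map of $N$ neurons we use the parameters $\alpha=N^3$ and $\beta=N^{-7/8}$, whatever the automaton.

First, we design a training sequence of unlabeled real vectors, of polynomial length, that installs the automaton from every initialization in the unit cube. From then on the winner neuron identifies the state of the automaton on every symbolic stream, although learning continues at a constant rate. Here the neighborhood width must be zero, or small and shrinking.

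Second, for every Markov source with positive transition probabilities and every fixed width below a constant multiple of $1/\log N$, the automaton is realized by a locally attracting equilibrium of learning with decreasing rate. Every neuron wins with positive frequency, and the quantization error vanishes as $N$ grows. In particular, even memoryless input supports stable non-Markovian maps whose fixed-input dynamics have any prescribed even periods.

## 1 Introduction

The self-organizing map (SOM) (Kohonen, 1990) represents data by prototypes attached to the nodes of a grid. Each data point attracts the nearest prototype and, more weakly, the prototypes of neighboring nodes. Several extensions to sequences apply this rule to the current input together with a description of the previous state of the map. They include the Recursive SOM (RecSOM) (Voegtlin, 2002), the SOM for structured data (Hagenbuchner, Sperduti & Tsoi, 2003) and the merge SOM (Strickert & Hammer, 2005).

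Two kinds of results describe the memory of these models. Tiňo, Farkaš and van Mourik (2006) proved that all fixed-input maps of a RecSOM with $N$ neurons are contractions when the context parameter satisfies $\beta<e/(2N)$. The activations are then organized in a Markovian way, by suffixes of the input. At the other extreme, related models can simulate finite automata (Hammer et al., 2004; Strickert & Hammer, 2005), but with weights that are written down rather than learnt.

Hammer et al. (2004) and Tiňo et al. (2006, section 5.4) left open whether Hebbian learning can arrive at such automata. The latter authors also observed periodic fixed-input dynamics in trained maps, and asked which inputs and which learning mechanisms lie behind it. There is reason for doubt. The rule receives no error signal. It pulls every weight towards activations that actually occur, and each update changes the activations on which the other weights rely.

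We address three questions. Can an arbitrary automaton survive the learning rule? Can it be acquired through the inputs alone, from unknown initial weights? Can it be a limit of learning on a random stream, with neighborhood cooperation present and no idle neurons?

For strongly connected automata, large maps, suitable $\alpha,\beta$ and narrow neighborhoods, all three answers are positive. The acquisition result (Theorem 4.3) uses a designed training sequence containing vectors outside the alphabet. The convergence result (Theorem 5.4) uses only symbols from a Markov source with positive transition probabilities, and is local in the initial weights.

Section 2 defines the model, and section 3 constructs a set of weights that learning without neighbors cannot leave. Sections 4 and 5 prove the two theorems. Consequences, limitations and earlier work are discussed in section 6, and section 7 concludes.

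## 2 Recursive Self-Organizing Map - RecSOM

Neuron $i\in\{1,\dots,N\}$ has an input weight $\mathbf w_i\in\mathbb R^n$ and a context weight $\mathbf c_i\in\mathbb R^N$. On input $\mathbf s(t)$ its activation is

$$y_i(t)=e^{-d_i(t)},\qquad d_i(t)=\alpha\|\mathbf s(t)-\mathbf w_i\|^2+\beta\|\mathbf y(t-1)-\mathbf c_i\|^2. \tag{1}$$

The winner $k$ minimizes $d_i(t)$, with ties broken arbitrarily, and $d_k(t)$ is the *quantization error*. The weights are then changed by

$$\Delta\mathbf w_i=\gamma h_{ik}(\mathbf s(t)-\mathbf w_i),\qquad \Delta\mathbf c_i=\gamma h_{ik}(\mathbf y(t-1)-\mathbf c_i). \tag{2}$$

Here $h_{ik}=\exp(-d(i,k)^2/\sigma^2)$, and the grid distance $d(i,k)$ is at least 1 for $i\ne k$. Nothing else is assumed about the grid. Width $\sigma=0$ means that only the winner learns.

We fix an alphabet $\mathcal A\subset[0,1]^n$ of $A\ge2$ symbols, identified with their codes. An *automaton* $M$ has a finite state set $Q$, an initial state $q_0$ and transitions $q\mapsto q\cdot s$, $s\in\mathcal A$. It is *strongly connected* if every state can be reached from every other. Every regular language is recognized by such an automaton once we add a word separator that leads back to $q_0$.

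Suppose that the neurons are labeled by states of $M$. The map *tracks* $M$ on a stream $s_1s_2\dots$ if, for every $t$, the winner at time $t$ has the label $q_0\cdot s_1\cdots s_t$. Labels play no part in learning.

Throughout sections 3–5,

$$\alpha=N^3,\qquad \beta=N^{-7/8}. \tag{3}$$

In constructions and proofs we multiply inputs and input weights by $\sqrt\alpha$, and activations and context weights by $\sqrt\beta$, keeping the same letters. Distinct symbols are then at distance of order $N^{3/2}$. Write $\theta_i=(\mathbf w_i,\mathbf c_i)$ and call $(s,\mathbf y)$ a *datum*. The winner is the neuron nearest to the datum, each $\theta_i$ moves the fraction $\gamma h_{ik}$ of the way towards the datum, and the new activation is

$$F_\theta(s,\mathbf y)_i=\sqrt\beta\,\exp\big(-\|(s,\mathbf y)-\theta_i\|^2\big). \tag{4}$$

Constants implied by $O(\cdot)$ and $\asymp$ depend only on $\mathcal A$. For vectors, $O(\cdot)$ bounds the Euclidean norm.

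## 3 Automata built from prototypes

Prototypes easily keep different histories apart. The difficulty is to merge histories that lead to the same state, when every prototype must resemble a datum that occurs.

We merge them through the *number* of active neurons. A neuron whose context weight is nearly zero responds essentially to the norm of the previous activation. A large group of such neurons converts this norm into a common activation level, which other prototypes can recognize. One transition of the automaton will leave the map nearly silent, so the zero context is itself a datum.

### 3.1 The construction

Let $M$ be strongly connected. Let $R$ be the set of states reached from $q_0$ by words of even length, numbered $0,\dots,|R|-1$ with $q_0=0$. An *edge* is a triple $x=(r,b,a)\in R\times\mathcal A^2$, leading from $r$ to $x^+=r\cdot ba$. This graph is strongly connected: if an even word $u$ leads from $q_0$ to $r$ and $v$ leads back, then $v$ or $vuv$ is an even word leading back. Fix an edge $x_*$ into $0$.

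Define an automaton $P$ with *pulse states* $x$ (the edges), *level states* $(r,b)\in R\times\mathcal A$, initial state $x_*$, and transitions

$$x\cdot b=(x^+,b),\qquad (r,b)\cdot a=(r,b,a).$$

It is strongly connected, and the map $x\mapsto x^+$, $(r,b)\mapsto r\cdot b$ sends its runs to those of $M$.

Let $J=\{0,1,3,9,\dots,j_*\}$ with $j_*=3^{A^2-2}\ge9$, so that $|J|=A^2$. Give every edge an index $j(x)\in J$, in such a way that $x_*$ is the only edge into $0$ with index $j_*$. For a large number $B\ge|Q|^2$ put

$$\delta=B^{-3},\qquad \ell_r=B-\delta j_*-\frac{rB}{2|R|},\qquad \ell(x)=\ell_{x^+}+\delta j(x),$$

$$m_x=\log\frac{B}{\ell(x)}\quad(x\ne x_*),\qquad m_{x_*}=B^{-12}.$$

Then $\ell(x_*)=B$. For $x\ne x_*$ we have $B/2\le\ell(x)\le B-\delta$, and so $B^{-4}\le m_x<1$.

Each transition of $P$ receives its own group of neurons. The *mass* of a group is $\beta$ times its size.

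- The transition from $(r,b)$ to $x=(r,b,a)$ has a group $G_x$ of *detectors*, of mass $m_x$.
- The transition from $x_*$ on $b$ has a group $U_b$ of *readers*, of mass $B^2$.
- The transition from $x\neq x_*$ on $b$ has a single neuron, a *guard*. Guards absorb the updates that would otherwise displace the readers.

We also allow up to $A+1$ *spare* neurons.

Assume $N\ge C_0|Q|^{32}$, with $C_0$ large and depending only on $\mathcal A$. There are at most $A^3|Q|$ guards. Let $N'$ be the number of neurons that are neither guards nor spare. By the intermediate value theorem, the equation $AB^2+\sum_xm_x=\beta N'$ has a solution $B\asymp N^{1/16}$, which we fix. Thus

$$B\ge|Q|^2,\qquad \beta\asymp B^{-14},\qquad \beta N\asymp B^2.$$

Round the group sizes up or down, preserving their sum. This changes each mass by at most $\beta$. Every detector group has at least $A^2$ members.

Let $\mathbf e_x$ and $\mathbf e_b$ be the normalized indicator vectors of $G_x$ and $U_b$. Put $\mathbf v_x=\sqrt{m_x}\,\mathbf e_x$ for $x\ne x_*$ and $\mathbf v_{x_*}=\mathbf 0$. For every edge,

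$$B\exp(-\|\mathbf v_x\|^2)=\ell(x). \tag{5}$$

Represent each state $p$ of $P$ by a closed ball $K_p\subset\mathbb R^N$:

- $K_x$ has center $\mathbf v_x$ and radius $B^{-5}$;
- $K_{(r,b)}$ has center $\ell_r\mathbf e_b$ and radius $4j_*\delta$.

Any two of these balls are at distance at least $B^{-2}/2$. If one of them belongs to a level state, their squared distance is at least $B/5$.

For a neuron $i$ in the group of the transition $(p,s)$, let

$$\mathcal W_i=\{\mathbf w:\|\mathbf w-s\|\le\delta\}\times K_p.$$

Let $\mathcal W$ be the set of configurations $\theta$ in which $\theta_i\in\mathcal W_i$ for all these neurons, and spare neurons have input weights at distance at least $B$ from every symbol. We write $K'_p$ and $\mathcal W'_i$ for the sets with halved radii.

### 3.2 Invariance and contraction

**Lemma 3.1** *Let $\theta\in\mathcal W$, $\mathbf y\in K_p$ and $s\in\mathcal A$. Members of the group of $(p,s)$ are within $O(\delta)$ of the datum $(s,\mathbf y)$, and all other neurons are at distance at least $B^{-2}/2$. Moreover,*

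$$F_\theta(s,\mathbf y)=\begin{cases}\mathbf v_x+O(B^{-6})&\text{if } p\cdot s \text{ is the pulse state } x,\\ \ell(x)\,\mathbf e_s+O(B^{-4})&\text{if } p \text{ is the pulse state } x.\end{cases} \tag{6}$$

*In particular, the winner belongs to the group of $(p,s)$, and $F_\theta(s,\mathbf y)\in K'_{p\cdot s}$.*

*Proof:* The first claim follows from the separation of the symbols and of the balls. Call a neuron *far* if its squared distance from the datum is at least $B/5$. Together, far neurons contribute at most $\sqrt{\beta N}e^{-B/5}$ to $F_\theta$. We call quantities that are $O(e^{-B/10})$ *negligible*.

If $p\cdot s=x$, all neurons outside $G_x$ are far, and those in $G_x$ have activation $\sqrt\beta(1-O(\delta^2))$. Hence $F_\theta=\sqrt{m_x}\mathbf e_x+O(B^{-6})$. This gives the claim for $x_*$ as well, since $\sqrt{m_{x_*}}=B^{-6}$.

If $p=x$, all neurons except the guards and $U_s$ are far. The guards contribute at most $\sqrt{\beta A^3|Q|}=O(B^{-6})$. Each member of $U_s$ is at squared distance $\|\mathbf v_x\|^2+O(B^{-5})$ from the datum. By (5), $U_s$ contributes $\ell(x)\mathbf e_s+O(B^{-4})$. *Q.E.D.*

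For later use, note that the proof allows any number of spare neurons. It also does not use the input weight of a guard belonging to a state other than $p$.

Label the group of $(p,s)$ by the state of $M$ corresponding to $p\cdot s$. Since each $\mathcal W_i$ is convex and contains the data for which $i$ wins, we obtain:

**Corollary 3.2** *Let $\sigma=0$, $\theta\in\mathcal W$ and $\mathbf y(0)\in K_{x_*}$. For every stream over $\mathcal A$ and all learning rates in $[0,1]$, the weights remain in $\mathcal W$ and the map tracks $M$.*

Readers can amplify errors by a factor of order $B$, but detectors reduce them by a factor of order $B^{-3}$. To exploit this, put $\nu_p=1$ for level states and $\nu_p=B^2$ for pulse states. Put $\nu_i=\nu_p$ for neurons in the group of $(p,s)$, and define $\|\theta\|_*=\max_i\nu_i\|\theta_i\|$.

**Lemma 3.3** *Suppose there are no spare neurons. For $\theta,\theta'\in\mathcal W$ and $\mathbf y,\mathbf y'\in K_p$,*

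$$\nu_{p\cdot s}\|F_\theta(s,\mathbf y)-F_{\theta'}(s,\mathbf y')\|\le\tfrac14\max\{\nu_p\|\mathbf y-\mathbf y'\|,\ \|\theta-\theta'\|_*\}.$$

*Proof:* Denote the maximum by $E$, and apply the mean value theorem on the convex set $K_p\times\mathcal W$. For a neuron at distance $d$ from the datum, the gradient of (4) with respect to $(s,\mathbf y)-\theta_i$ has norm $2\sqrt\beta\,de^{-d^2}$. Far neurons therefore contribute a negligible multiple of $E$.

If $p$ is a level state, the remaining neurons have total mass $O(1)$ and $d=O(\delta)$, and their arguments change by at most $2E$. The left side is $O(B^2\delta E)=O(E/B)$.

If $p$ is a pulse state, they have total mass $O(B^2)$, and their arguments change by at most $2E/B^2$. The left side is again $O(E/B)$. *Q.E.D.*

## 4 Learning an automaton from arbitrary initial weights

In this section $j(x)=0$ for $x\ne x_*$. There are $A+1$ spare neurons: a *sink*, and a *helper* for each symbol. The rate $\gamma\in(0,1)$ is constant, and $\sigma=0$ until the last step of the proof. Before rescaling, the initial weights and activation lie in the unit cubes.

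Put $H=B^2$ and $\rho_0=B^{-30}$. Activations and context weights stay in $[0,\sqrt\beta]^N$, so the context contributes at most $\beta N=O(B^2)$ to any squared distance. Consequently,

$$\|\mathbf s-\mathbf w_k\|\ge\|\mathbf s-\mathbf w_i\|+H/4\quad\Longrightarrow\quad i\text{ is nearer to the datum than }k. \tag{7}$$

All distances below are polynomial in $N$ and $1/\gamma$. To *repeat* a presentation means to make it $O(\gamma^{-1}\log(N/\gamma))$ times, enough for the factors $1-\gamma$ to reduce any such distance below $\rho_0$.

Choose a unit vector $\mathbf u\in\mathbb R^n$ on which the symbols have distinct projections, and define $N$ *waiting positions*:

- The neurons of transitions on $s$ wait at $s+H\mathbf u,\ s+2H\mathbf u,\dots$. Readers come first, then detectors, then guards. Guards are ordered by the length of a shortest word leading from $x_*$ to their state.
- The helper of $s$ waits at $s-H\mathbf u$.
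- The sink waits at a point whose projection on $\mathbf u$ exceeds the largest of the others by $3H$.

Since $NH=o(N^{3/2})$, the projections of these positions are at least $H$ apart.

**Lemma 4.1** *There is an input sequence, independent of the initial condition, after which exactly one input weight lies within $\rho_0$ of each waiting position.*

*Proof:* Suppose an input weight is at distance at least $H/2$ from all others. By (7), it can be moved to any point within distance 2, up to an error $\rho_0$, by repeating that point. We can therefore *transport* neurons between any two arrangements whose projections are $H$-separated and in the same order. It suffices to follow the linear interpolation in steps of length at most 1, one neuron at a time.

Initially all input weights have norm at most $L_0=\sqrt{n\alpha}$. Put $L=10(L_0+H)/\gamma$. Suppose that $l\ge0$ neurons have been placed at $3L\mathbf u,\dots,(l+2)L\mathbf u$ and the others are untouched. Repeat the input $L\mathbf u$. By (7), the first winner is an untouched neuron. After one update its input weight is within

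$$(1-\gamma)(L+L_0)\le L-L_0-H$$

of the input, while all others are at distance at least $L-L_0$. It therefore keeps winning and arrives at $L\mathbf u$.

Transport the $l+1$ neurons to $3L\mathbf u,\dots,(l+3)L\mathbf u$ and continue. Finally, transport all $N$ neurons to the waiting positions. The initial condition affects only which neuron arrives where. *Q.E.D.*

We assign roles to the neurons according to the positions they have reached.

A *reset* is the input obtained by adding $H\mathbf u$ to the nominal position of the sink. By (7) the sink wins, whatever the context. Its nominal position advances by $\gamma H\mathbf u$, and its deviation from that position does not grow. All neurons are far, so the activation after a reset is negligible. A *cue* is an input word beginning with a reset.

**Lemma 4.2** *Let $\rho_0\le\rho\le1$. Let neuron $i$ be at its waiting position, with all other input weights at distance at least $H/2$, and let $I$ be a segment starting there. Suppose that a cue and a vector $\mathbf y^*$ have the following properties for as long as $i$ is waiting, or has $\mathbf w_i$ within $\rho$ of $I$ and $\mathbf c_i$ within $2\rho$ of $\mathbf y^*$:*

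1. *Neuron $i$ does not win during the cue, and the cue ends with an activation within $\rho$ of $\mathbf y^*$.*
2. *All other neurons stay at distance more than $5\rho$ from $I\times\{\mathbf y^*\}$, and their input weights stay at least $H/2$ from the waiting position of $i$.*

*Then, by alternating the cue with points of $I$, we can bring $\mathbf c_i$ within $2\rho$ of $\mathbf y^*$ and move $\mathbf w_i$ at will along $I$, with accuracy $\rho$. Neuron $i$ wins at all these points of $I$.*

*Proof:* First repeat the cue followed by the waiting position. By (7), $i$ wins at the latter input, and $\mathbf c_i$ comes within $2\rho$ of $\mathbf y^*$. By convexity it stays there.

Now move the presented point along $I$ in steps of length at most $\rho$, repeating each step. The datum is within $\sqrt{(2\rho)^2+(3\rho)^2}<4\rho$ of $\theta_i$ and farther than $4\rho$ from every other neuron. So $i$ wins and follows the point. *Q.E.D.*

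**Theorem 4.3** *Let $M$ be a strongly connected automaton, let $N\ge C_0|Q|^{32}$, and let $\alpha,\beta$ be given by (3). Fix a constant learning rate $\gamma\in(0,1)$. There are a training sequence of vectors in $\mathbb R^n$, of length polynomial in $N$ and $1/\gamma$, and a number $\varepsilon>0$ with the following property.*

*Take any initial $\mathbf w_i\in[0,1]^n$ and $\mathbf c_i,\mathbf y(0)\in[0,1]^N$, and any widths with $\sum_t\exp(-1/\sigma_t^2)\le\varepsilon$, for example $\sigma_t=0$. After the training sequence, the neurons can be labeled so that the map, still learning by (2), tracks $M$ on every infinite stream over $\mathcal A$.*

*Proof:* Let $\sigma=0$ and apply Lemma 4.1. We install the neurons one at a time by Lemma 4.2, in their waiting order, so that no segment passes a neuron that is still waiting.

The $l$-th member of a reader or detector group with symbol $s$ is brought to $s+lB^{-22}\mathbf u$. This point is within $O(B^{-6})$ of $s$, and the segment leading to it stays more than $5\rho_0$ away from earlier members of the group. Installed neurons of other groups do not obstruct the segment, because they have a different symbol or their context weights lie in a different ball $K_p$.

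*1. Readers.* The cue is a reset, with $\mathbf y^*=\mathbf 0$ and $\rho=\rho_0$.

*2. Detectors.* To install a member of $G_x$, $x=(r,b,a)$, first use the cue of step 1 to bring the helper of $b$ to

$$\mathbf s^*=b-\sqrt{\log(B/\ell_r)}\;\mathbf u.$$

The square root lies in $[B^{-2},1]$, so the helper's input weight stays at least $B^{-2}/2$ away from all others.

Now take as the cue a reset followed by $\mathbf s^*$. The helper wins at $\mathbf s^*$, stays in place and has activation $\sqrt\beta(1-O(\rho_0^2))$. The weights of $U_b$ do not change, and each is at squared distance $\log(B/\ell_r)+O(B^{-6})$ from the datum. All other neurons, including the one being installed, are far. Hence the cue always ends within $\rho_0$ of one fixed vector

$$\mathbf y^*=\ell_r\mathbf e_b+O(B^{-5}).$$

Install the detector with $\rho=\rho_0$, and return the helper to its waiting position.

*3. Guards.* Install them in order of the distance of their states from $x_*$. For the guard of $(x,b)$, the cue is a reset followed by a shortest word leading from $x_*$ to $x$. All transitions along this word start in states nearer to $x_*$ than $x$, so their groups are already installed.

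Lemma 3.1 applies by the remark after its proof, with waiting neurons counted as spare. The winners along the word belong to the installed groups and stay in their sets $\mathcal W_i'$. The cue ends at $\mathbf v_x+O(B^{-6})$. Bring the guard to $b$, using $\mathbf y^*=\mathbf v_x$ and $\rho=B^{-5}/4$.

End the sequence with a reset. Now $\theta_i\in\mathcal W'_i$ for every neuron that is not spare, the spare input weights are at least $2B$ from the symbols, and the activation is negligible. Corollary 3.2 proves the claim for $\sigma=0$, however ties were broken. The sequence does not depend on the initial condition. It consists of polynomially many moves, each with polynomially many steps and repetitions.

*4. Positive widths.* For small $\varepsilon$, every run on the training sequence ends within $B^{-6}$ of the end of some run with $\sigma=0$. Otherwise, take counterexamples with $\varepsilon\to0$, and pass to a subsequence in which the initial conditions converge and the sequences of winners coincide. The limit is a run with $\sigma=0$ under some breaking of ties, a contradiction.

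After training, as long as $\theta\in\mathcal W$, each datum lies in the convex set $\mathcal W'_k$ of its winner $k$. Winning therefore does not increase the distance from $\theta_k$ to $\mathcal W'_k$. All weights and data stay in a fixed bounded set. For small $\varepsilon$, the updates that a neuron receives without winning thus have total length at most $B^{-6}$. Hence the weights never leave $\mathcal W$, and Lemma 3.1 applies at all times. *Q.E.D.*

Inputs outside the alphabet are unavoidable in a statement covering all initial conditions. Let $\sigma=0$, put one input weight on each symbol, and put all others at a fixed point outside $\mathcal A$. For large $N$, the winner on a symbolic stream is then forever a function of the last symbol.

## 5 Automata as attracting equilibria of learning

We now fix a width $\sigma$ and draw the stream from a *positive Markov source*, that is, a Markov chain of finite order on $\mathcal A$ with positive transition probabilities.

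When $\sigma>0$, a neuron that never wins is carried off by its grid neighbors. We will therefore give each neuron a set of histories of its own, using the small offsets $\delta j(x)$. There are no spare neurons in this section. The letter $C$ denotes constants that may also depend on the automaton and the source.

### 5.1 Assigning histories to neurons

Call an automaton *balanced* if exactly $A$ transitions enter each state.

**Lemma 5.1** *For every strongly connected automaton $M$ there is a balanced strongly connected automaton whose state determines that of $M$.*

*Proof:* The stationary distribution of $M$ under uniform input is rational and positive. So there are positive integers $f(q)$ with

$$\sum_{(q,s):\,q\cdot s=q'}f(q)=Af(q').$$

Replace each $q$ by $f(q)$ copies, and distribute the transitions into $q'$ evenly among its copies. Keep the part reachable from one copy of $q_0$.

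In a graph whose in-degrees equal its out-degrees, a vertex set that no edge leaves is entered by no edge. Thus the part we kept is balanced. For the same reason, the set reachable from any of its states contains the initial state. *Q.E.D.*

We may therefore assume that $M$ is balanced. The same counting shows that exactly $A^2$ edges enter each $r\in R$. Choose the indices so that these edges receive every value in $J$ once.

A *history* $\omega$ is a left-infinite path in $P$. We list its pulse states as $x_1,x_2,\dots$, the most recent first. By Lemma 3.3, running a map with frozen weights $\theta\in\mathcal W$ along longer and longer final parts of $\omega$ gives a limit $\mathbf Y_\theta(\omega)\in K'_p$, where $p$ is the last state of $\omega$. This limit is continuous in $\omega$ for the product topology, and

$$\nu_p\|\mathbf Y_\theta(\omega)-\mathbf Y_{\theta'}(\omega)\|\le\tfrac14\|\theta-\theta'\|_*. \tag{8}$$

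A *situation* is a pair $\xi=(\omega,s)$. It belongs to the group of $(p,s)$, and its datum is $\mathbf Z_\theta(\xi)=(s,\mathbf Y_\theta(\omega))$.

Among the situations of one group, a *cylinder of length $l$* is obtained by fixing $x_1,\dots,x_l$. To *split* a cylinder is to cut off, one after another, its parts with $j(x_{l+1})=j_*,\,j_*/3,\dots,1$. We divide the situations of each group into *cells* as follows.

- A guard has a single cell.
- For a detector group, first split the cylinder of length 0, and call its part with $j(x_1)=0$ the *root*. For a reader group, the root is the whole set of situations, on which $x_1=x_*$.
- Split, in order of increasing length $l\ge1$, the cylinders in the root with $j(x_2),\dots,j(x_l)\in\{1,3\}$. Stop at the cut that makes the number of cells equal to the size of the group.

There are $2^{l-1}$ such cylinders of length $l$, so only lengths $O(\log N)$ occur. Give each neuron $i$ one cell $S_i$ of its group, and write $\iota(\xi)=i$ for $\xi\in S_i$.

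For $l$ at least the order of the source, the state of $P$ at time $t-l$ and the next $l$ symbols form an irreducible finite Markov chain. Hence each finite path in $P$ almost surely has a positive, nonrandom limiting frequency. These frequencies define a probability measure $\mu$ on situations.

Extend the run to the left of $x_*$ in any fixed way, and let $\xi_t=(\omega_t,s_t)$ be the situation at time $t$. Almost surely, the time average of every continuous function of $\xi_t$ converges to its $\mu$-integral. Each cell contains a cylinder of length $O(\log N)$, so $\mu(S_i)\ge N^{-C}$.

If $\iota$ describes the true winners, the mean update (2) vanishes exactly at the fixed points of

$$\Phi_\sigma(\theta)_i=\frac{\int h_{i\,\iota(\xi)}\,\mathbf Z_\theta(\xi)\,d\mu}{\int h_{i\,\iota(\xi)}\,d\mu}. \tag{9}$$

By (8), $\Phi_0$ is a contraction of $\mathcal W$ with coefficient $1/4$. Let $\theta^0$ be its fixed point. Each $\theta^0_i$ lies in $\mathcal W_i'$, and its input part is exactly a symbol.

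**Lemma 5.2** *There is a number $g$ with $\exp(-C\log^2N)\le g\le B^{-6}$ such that for all $\xi\in S_i$ and $k\ne i$,*

$$\|\mathbf Z_{\theta^0}(\xi)-\theta^0_k\|\ge\|\mathbf Z_{\theta^0}(\xi)-\theta^0_i\|+g.$$

*Proof:* Neurons of other groups are handled by Lemma 3.1. Within a group, we follow the propagation of small differences. We omit the subscript $\theta^0$ and write $\boldsymbol\zeta=\mathbf y'-\mathbf y$.

*Detectors.* Let $x=(r,b,a)$. All but $A^2-1$ members of $G_x$ have their cells in the root. By (6) and (9), their context weights are $\ell_r\mathbf e_b+O(B^{-4})$. Consider

$$\mathbf y=(\ell_r+\delta j)\mathbf e_b+O(B^{-4}),\qquad \mathbf y'=(\ell_r+\delta j')\mathbf e_b+O(B^{-4}),\qquad j,j'\in J.$$

For each such member, $\mathbf y-\mathbf c_i=\delta(j\mathbf e_b+O(1/B))$. Its activation is therefore $\sqrt\beta\,[1-\delta^2(j^2+O(1/B))]$, with gradient $-2\sqrt\beta\,\delta(j\mathbf e_b+O(1/B))$. It follows that

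$$F(a,\mathbf y')-F(a,\mathbf y)=-\delta^2\sqrt{m_x}\,\big[(j'^2-j^2)\mathbf e_x+O(1/B)\big], \tag{10}$$

and, when $j=j'\ge1$, that

$$F(a,\mathbf y')-F(a,\mathbf y)=-2\delta j\sqrt{m_x}\,\big[\langle\boldsymbol\zeta,\mathbf e_b\rangle\mathbf e_x+O(\|\boldsymbol\zeta\|/B)\big]. \tag{11}$$

The $A^2-1$ exceptional members contribute $O(\sqrt\beta\delta^2)$ to (10) and $O(\sqrt\beta\delta\|\boldsymbol\zeta\|)$ to (11). These terms, and the rounding of the mass, are covered by the stated errors because $\beta/m_x=O(B^{-2})$. Far neurons contribute a negligible multiple of $\|\boldsymbol\zeta\|$.

*Readers.* Let $\mathbf y,\mathbf y'\in K_x$ with $x\ne x_*$. Since $\sqrt{m_x}\ge B^{-2}$, on $K_x$ the activation of each member of $U_b$ has gradient

$$-2\sqrt\beta\,(\ell(x)/B)\sqrt{m_x}\,(\mathbf e_x+O(B^{-3})).$$

Guards and far neurons contribute $O(B^{-6}\|\boldsymbol\zeta\|)$. Hence

$$F(b,\mathbf y')-F(b,\mathbf y)=-2\ell(x)\sqrt{m_x}\,\big[\langle\boldsymbol\zeta,\mathbf e_x\rangle\mathbf e_b+O(\|\boldsymbol\zeta\|/B)\big]. \tag{12}$$

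*Cylinders.* Take histories $\omega,\omega'$ in a cylinder of length $l\ge1$ in which a cut was made. Let $j,j'$ be the indices of their edges $x_{l+1}$. By (6), formula (10) gives the difference of their activations at $x_l$.

From there to the end of the history, apply (12) and (11) alternately. This is allowed: every pulse state that is left has index $0$, $1$ or $3$ and so differs from $x_*$, and every level state that is left was entered with index $1$ or $3$. Each step adds a relative error $O(1/B)$, and $l=O(\log B)$. We obtain

$$\mathbf Y(\omega')-\mathbf Y(\omega)=\eta\,\big[(\varphi(j')-\varphi(j))\,\mathbf e+O((l+1)/B)\big], \tag{13}$$

where $\varphi(j)=j^2$. The unit vector $\mathbf e$ and the number $\eta$ depend only on the cylinder, and $|\eta|\ge B^{-O(l+1)}$. For $l=0$, (6) gives (13) with $\varphi(j)=j$ and $\eta=\delta$.

*Cuts.* Consider the cut that separates index $j\ge1$ from the smaller indices. On the latter, $0\le\varphi\le\varphi(j)/3$. By (13), the data on each side have diameter at most $|\eta|(\varphi(j)/3+o(1))$. The projections of the two sides on $\mathbf e$ are separated by a gap of at least $|\eta|(2\varphi(j)/3-o(1))$. The same bounds hold for their convex hulls.

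The cells $S_i$ and $S_k$ lie on opposite sides of some cut, and $\theta^0_i$, $\theta^0_k$ lie in the corresponding hulls. The margin is thus at least $|\eta|/4\ge\exp(-C\log^2N)$. *Q.E.D.*

### 5.2 Convergence

We need an elementary averaging statement of the kind used in stochastic approximation.

**Lemma 5.3** *Let $h_t\in[0,1]$ and let $\mathbf f_t$ be bounded vectors. Suppose that the time averages of $h_t$ and $h_t\mathbf f_t$ converge to $\bar h>0$ and $\bar h\bar{\mathbf f}$. Define*

$$\mathbf z_{t+1}=\mathbf z_t+\frac{h_t}{t+t_0}(\mathbf f_t-\mathbf z_t),\qquad \mathbf z_{t_1}=\bar{\mathbf f}.$$

*Then $\sup_{t\ge t_1}\|\mathbf z_t-\bar{\mathbf f}\|\to0$ as $t_0+t_1\to\infty$. Moreover, $\sum_th_t/(t+t_0)=\infty$.*

*Proof:* We may assume $\bar{\mathbf f}=\mathbf 0$. By convexity, $\mathbf z_t$ is bounded. Fix a small $\varepsilon>0$ and divide time into consecutive blocks, the block starting at $t$ having length $\lceil\varepsilon(t+t_0)\rceil$.

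Within a block, the rate varies by a factor $1+O(\varepsilon)$ and $\mathbf z$ moves by $O(\varepsilon)$. The partial sums of $h_t-\bar h$ and $h_t\mathbf f_t$ up to time $T$ have size at most $\varepsilon^2T$ plus a constant. So for large $t_0+t_1$, on every block,

$$\sum\frac{h_t}{t+t_0}=\varepsilon\bar h+O(\varepsilon^2),\qquad \sum\frac{h_t\mathbf f_t}{t+t_0}=O(\varepsilon^2).$$

A block therefore takes $\mathbf z$ to $(1-\varepsilon\bar h)\mathbf z+O(\varepsilon^2)$, and $\mathbf z_t=O(\varepsilon)$ at all times. In this proof the implied constants depend only on $\bar h$ and the bound on $\mathbf f_t$. Both claims follow. *Q.E.D.*

**Theorem 5.4** *Fix a strongly connected automaton $M$ and a positive Markov source. There is $c>0$ such that the following holds for all large $N$, with $\alpha,\beta$ given by (3), on every grid and for every fixed width $0\le\sigma\le c/\log N$.*

*There are weights $\theta^*$ at which the mean update vanishes, a neighborhood $V$ of $\theta^*$, and a labeling of the neurons with this property. For almost every stream and all sufficiently large $t_0$ (depending on the stream), learning with rate $\gamma_t=1/(t+t_0)$, started from $\mathbf y(0)=\mathbf 0$ and any weights in $V$, satisfies:*

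1. *The weights converge to $\theta^*$.*
2. *The map tracks $M$ from the first symbol on.*
3. *Every neuron wins with positive limiting frequency.*
4. *The quantization error is $O(N^{-3/8})$ at all times.*

*Proof:* We first find $\theta^*$. For $i\neq k$ we have $h_{ik}\le h:=\exp(-c^{-2}\log^2N)$. Thus $\Phi_\sigma(\theta)_i$ is a convex combination of $\Phi_0(\theta)_i$ and an average of data from other cells. The share $\lambda_i$ of the latter does not depend on $\theta$, and $\lambda_i\le h/\mu(S_i)\le hN^C$. All data have norm $O(N^{3/2})$, so

$$\|\Phi_\sigma(\theta)-\Phi_0(\theta)\|_*\le hN^C.$$

For small $c$ it follows that $\Phi_\sigma$ maps $\mathcal W$ into itself and that $\lambda_iB^2\le1/2$. By (8), its Lipschitz constant is at most $\max_i(1+\lambda_iB^2)/4\le1/2$. Its fixed point $\theta^*$ satisfies

$$\|\theta^*-\theta^0\|_*\le2hN^C\le g_0:=g/10,$$

again if $c$ is small.

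Let $\theta(t)$ be the weights used at time $t$, and let $p_t$ be the last state of $\omega_t$. Put

$$D(t)=\|\theta(t)-\theta^*\|_*,\qquad \chi(t)=\nu_{p_t}\|\mathbf y(t-1)-\mathbf Y_{\theta^*}(\omega_t)\|.$$

As long as $D\le g_0$, the weights are in $\mathcal W$, and Lemmas 3.1 and 3.3 give

$$\chi(t+1)\le\tfrac14\max\{\chi(t),D(t)\}. \tag{14}$$

If also $\chi(t)\le g_0$, each distance in Lemma 5.2 is perturbed by less than $4g_0$, so the winner is $\iota(\xi_t)$. In particular, $\iota$ describes the true winners at $\theta^*$, and the mean update vanishes there.

Suppose that for $t_1\le t<T$ the winner is $\iota(\xi_t)$ and $\chi(t)\le E$. Then $\theta_i$ obeys the recursion of Lemma 5.3, with $h_t=h_{i\,\iota(\xi_t)}$ and the actual data as $\mathbf f_t$. By linearity, $\theta_i(T)-\theta_i^*$ is the sum of three terms.

- The first is the initial error multiplied by $\prod_{t_1\le t<T}(1-\gamma_th_t)$.
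- The second is the deviation from $\theta^*_i$ of the recursion started at $\theta_i^*$ and driven by $\mathbf Z_{\theta^*}(\xi_t)$. By (9) and Lemma 5.3, it is uniformly small when $t_0+t_1$ is large.
- The third is the recursion started at zero and driven by the errors in the data. Multiplied by $\nu_i$, the error at time $t$ has norm at most $Ef_t$, where $f_t=1$ if $\iota(\xi_t)=i$ and $f_t=B^2$ otherwise. The weighted mean of $f_t$ is at most $1+\lambda_iB^2\le3/2$. By Lemma 5.3, this term has norm at most $2E/\nu_i$ when $t_0+t_1$ is large.

Therefore

$$D(T)\le\Pi(t_1,T)\,D(t_1)+2E+\varepsilon(t_0+t_1). \tag{15}$$

Here $\Pi\le1$ and $\Pi\to0$ as $T\to\infty$. The function $\varepsilon$ tends to zero and does not depend on the initial weights.

Let $V$ be the ball of radius $g_0/8$ about $\theta^*$, and fix $t_1$ with $4^{1-t_1}\le g_0/4$. For large $t_0$, the first $t_1$ updates are so small that $D(t)\le g_0/4$ for $t\le t_1$. Since $\chi(1)\le1$, (14) gives $\chi(t_1)\le g_0/4$. We may also assume $\varepsilon(t_0+t_1)\le g_0/4$. Induction on (14) and (15), with $E=g_0/4$, now shows that

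$$D(t)\le g_0,\qquad \chi(t)\le g_0/4\qquad\text{for all }t\ge t_1.$$

The weights thus remain in $\mathcal W$, and Lemma 3.1 gives claims 2 and 4, because $\delta^2\asymp N^{-3/8}$. From time $t_1$ on the winner is $\iota(\xi_t)$, so neuron $i$ wins with frequency $\mu(S_i)>0$.

Finally, let $\Lambda=\limsup D(t)$. By (14), $\limsup\chi(t)\le\Lambda/4$. Apply (15) with $E=\sup_{t\ge t_1}\chi(t)$, and let first $T$ and then $t_1$ tend to infinity. This gives $\Lambda\le\Lambda/2$, so $\Lambda=0$. *Q.E.D.*

## 6 Discussion

### 6.1 Non-Markovian maps and their periods

Tiňo et al. (2006, section 5.2) asked which properties of a stream induce periodic fixed-input dynamics, and which periods go with which symbols. As far as the existence of stable maps with even periods is concerned, a positive Markov source imposes no restriction.

**Corollary 6.1** *Fix a positive Markov source and an even number $\tau_s\ge2$ for each symbol $s$. For large $N$, and with the parameters of Theorem 5.4, there is an equilibrium $\theta^*$, attracting in the sense of that theorem, at which every fixed-input map $F_{\theta^*}(s,\cdot)$ has an attracting cycle of least period $\tau_s$. Moreover, starting from $\mathbf y(0)=\mathbf 0$, any two words that differ only in their first symbol have different winners, however long they are.*

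*Proof:* Let $M$ count the occurrences of each $s$ modulo $\tau_s$. It is balanced and strongly connected, and it separates any two such words. Under the constant input $s$, the state $(0,s)$ of $P$ first returns to itself after $\tau_s$ steps. The balls along this cycle are disjoint. By Lemmas 3.1 and 3.3, the $\tau_s$-th iterate is a contraction of $K_{(0,s)}$ into its interior. *Q.E.D.*

Periodic dynamics and unbounded memory in a trained map therefore do not, by themselves, demonstrate structure in the data. Both can persist on independent coin tosses, in a map that uses all its neurons and has almost no quantization error.

### 6.2 The parameters, and what remains open

By the bound of Tiňo et al. (2006), the cycles of Corollary 6.1 are impossible for $\beta<e/(2N)$. Our $\beta$ exceeds that bound by a factor of order $N^{1/8}$. In the other direction, the vanishing error of Theorem 5.4 is impossible for large $\beta$. Let

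$$\beta_c=\min_{z>0}\frac{z}{2(1-e^{-z})^2}\approx1.228,$$

the minimum being attained at $z_c\approx1.256$.

**Proposition 6.2** *Suppose that $\beta>\beta_c$ and that $\alpha\|s-s'\|^2\ge z_c$ for distinct symbols. There is $\varepsilon>0$, depending only on $\beta$, such that every RecSOM with frozen weights, of any size and from any initial activation, has quantization error above $\varepsilon$ on some word.*

*Proof:* Suppose the error never exceeds $\varepsilon<z_c/4$. In the rescaled variables, two data at squared distance at least $z_c$ then have different winners. The coordinates of these two winners show that the next activations are at squared distance at least

$$2\beta\big(e^{-\varepsilon}-e^{-(\sqrt{z_c}-\sqrt\varepsilon)^2}\big)^2,$$

which exceeds $z_c$ for small $\varepsilon$. By induction, all $A^t$ words of length $t$ have different winners. This is impossible once $A^t>N$. *Q.E.D.*

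We have not optimized the exponents, and our maps are far larger than those used in practice. The training sequence of Theorem 4.3 is designed with knowledge of the automaton, and we do not claim that it reaches the neighborhood $V$ of Theorem 5.4. Nor do we show that a randomly initialized map is likely to discover an automaton hidden in its input. Our neighborhoods are too narrow to force any topographic order, and the case of a width independent of $N$ remains open.

### 6.3 Related work

Simulations of automata with prescribed weights were given for the SOM for structured data by Hammer et al. (2004) and for the merge SOM by Strickert and Hammer (2005). Hammer and Neubauer (2006) simulated pushdown automata in a RecSOM with a simplified context. These constructions do not address acquisition or stability under the learning rule. For bounded analog systems subject to state noise, finite automata are the natural limit of reliable computation (Casey, 1996; Maass & Orponen, 1998).

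On the side of learning, Strickert and Hammer (2005) identified suffix encodings as stable fixed points of merge SOM training. Klemm and Alstrøm (2002) observed, in a related model, that memory of recent symbols develops from uncorrelated input. Corollary 6.1 shows that such input can also sustain memory that never fades. The fine structure in Lemma 5.2 is a suffix organization of the kind described by Tiňo et al. (2006), with paths of the automaton in place of input words. For averaging methods in the theory of the ordinary SOM, see Cottrell, Fort and Pagès (1998).

The closest learning theorem we know is due to Dabagia, Papadimitriou and Vempala (2023). They show that Hebbian plasticity can store any finite state machine in a network of several areas controlled by interneurons. Training consists in making designated state and transition assemblies fire. Our construction shares with theirs the alternation between states and transitions, and the use of one unit per transition goes back at least to Minsky (1967). In our setting the teacher controls only the input of a single unstructured map. The automaton is also shown to survive unlimited further learning.

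## 7 Conclusion

In large maps with narrow neighborhoods and suitable parameters, the RecSOM learning rule is compatible with every strongly connected finite automaton. A designed sequence of unlabeled vectors installs the automaton from any initialization in the unit cube, and with zero or sufficiently small shrinking width, continued learning never erases it. Under any positive Markov source and a small fixed width, the automaton is also realized by a locally attracting equilibrium that uses every neuron.

The Markovian organization often seen in trained maps is therefore not forced by the form of the learning rule. Explaining when it appears requires an analysis of parameters, neighborhoods and basins of attraction.
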